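# Near-optimal allocation of imperfect vaccines under arbitrary mixing, with supply augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacquillat, Li, Ramé and Wang (2023) allocate vaccines over time across populations whose epidemics evolve independently. They leave mixing and parameter uncertainty open. This paper treats both, in the non-linear discrete-time Kermack–McKendrick model with arbitrary time-invariant mixing, permanent immunity, a dose budget in each epoch, and an all-or-nothing vaccine of fixed efficacy below one. The disease burden is not convex in the allocation. We prove that it satisfies Jensen's inequality, up to a factor $1/(1-\varepsilon)$, once the supply is multiplied by $O(\varepsilon^{-1}\log(2+H))$. Here $H=\min\{g,\ln(2/(\varepsilon\delta))\}$, where $g$ bounds the number of generations of infection and a fraction $\delta$ of every segment is initially infected. With a supply overhead of the same order, a polynomial-time algorithm comes within a factor $1/(1-\varepsilon)$ of the optimal burden under the original supply. This holds for one scenario, and for the expected or worst case over finitely many. For fixed $\varepsilon$, the overhead is $O(\log\log(1/\delta))$ for every network and horizon. This order is necessary for the inequality and, unless P = NP, for the worst-case problem. With one scenario, an overhead of order $\log g$ is necessary unless NP has quasi-polynomial algorithms.

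## 1. Introduction

Epidemic models now inform decisions as well as forecasts. A central decision is how to divide a vaccine supply that arrives week by week among the segments of a population. Jacquillat et al. (2023) formulated it as an instance of *prescriptive contagion analytics* and solved it at national scale by branch-and-price. Their method requires that each segment's epidemic evolve on its own, with known parameters. They name inter-population mixing, uncertainty and non-discrete decisions as directions for future work.

Mixing is often the substance of the decision. An allocation by age, for example, weighs protecting vulnerable people against protecting those who would infect them. Mixing creates three obstacles:

1. *No decomposition.* A dose given in one segment affects all others. Pricing the budgets no longer separates the problem, and dynamic programming needs the joint state of all segments.
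2. *No convexity.* In a linearized epidemic, the burden is log-convex in the logarithms of the susceptible fractions. Depletion of susceptibles destroys this property. A heavily exposed segment benefits from vaccination elsewhere only once almost all of its exposure is removed.
3. *Amplification.* Small changes compound over generations of infection, so standard error bounds grow exponentially with the horizon.

With mixing, we show that it is NP-hard even to approximate the optimal burden within a factor equal to the number of segments. We therefore ask how much more vaccine an efficient planner needs in order to nearly match an optimal one.

### Contributions and outline.

We study this question for epidemics with permanent immunity and time-invariant transmission, and for an all-or-nothing vaccine of efficacy $\eta<1$ (Section 3). The mixing pattern, infectivity profiles, populations, fatality rates and supply schedule are arbitrary.

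For fixed efficacy and accuracy, multiplying the supply by $O(\log g)$ suffices, where $g$ bounds the mean number of generations of infection. If a fraction $\delta$ of every segment is initially infected, $O(\log\log(1/\delta))$ suffices for any horizon. With one new case per segment at the start, this is $O(\log\log N)$, where $N$ is the largest segment population. The method (Section 4) has three components:

1. *A pathwise lower bound.* We trace the chain of infectors of a random case under one plan. A recursion along this chain bounds the burden of every other plan from below, without linearizing the epidemic.
2. *A globally valid cut.* We discount each infector by the vaccination met between that infector and the final case. This turns the recursion into a linear inequality. The discounts form a harmonic sum, which produces the logarithm. An approximate Jensen inequality follows (Theorem 1).
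3. *A multiplicative update.* With $n$ segments and $S$ epochs, $O(nS\log n)$ cuts yield a near-optimal plan (Theorem 2).

Section 5 gives lower bounds (Theorem 3). The order $\log\log(1/\delta)$ is necessary for the Jensen inequality. Unless P = NP, it is also necessary for optimizing the worst case over scenarios. With one scenario, the order $\log g$ is necessary unless NP has quasi-polynomial algorithms.

These results concern structure and complexity. The constants are too large for the worst-case guarantee to be useful in operations.

## 2. Literature review

### Prescriptive contagion analytics.

For independent segments, Duijzer et al. (2018) analyzed the non-convexity caused by herd effects, Bertsimas et al. (2022) used coordinate descent, and Jacquillat et al. (2023) gave an exact algorithm. With mixing, Lemaitre et al. (2022) computed allocations by non-linear programming, and Moschen and Aronna (2025) derived bang-bang structure. Almeida et al. (2026) used comparison principles to show that available doses should be given immediately. Our Proposition 1 is a principle of that familiar kind. These works do not give polynomial-time approximation guarantees under mixing.

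### Approximation algorithms for epidemic control.

The closest model is that of Keithley et al. (2025). They analyze greedy allocation in metapopulation models for maximization objectives, with guarantees that depend on how close the instance is to submodular. Our guarantee concerns the remaining burden, and it is uniform over networks and contact rates.

Linearized epidemics lead to geometric programs (Preciado et al. 2014), through a log-convexity property that goes back to Kingman (1961). Theorem 1 shows how much convexity survives depletion.

Budget augmentation is standard for vaccination on graphs. Hayrapetyan et al. (2005) obtained constant factors when transmission is certain, and Anshelevich et al. (2012) studied cuts over time. For random transmission, Babay et al. (2022) obtained a logarithmic overhead when the percolated graph has polynomially many paths in expectation, and factors $O(n^{2/3})$ in general. These problems concern individuals rather than compartments, so their bounds are not directly comparable with ours.

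### Techniques.

Our infector probabilities follow Wallinga and Teunis (2004). The recursion along a chain is a multiplicative form of the queueing recursion of Lindley (1952). Omitting fully vaccinated segments from a cut follows the knapsack-cover idea of Carr et al. (2000). The update rule is a multiplicative weights method (Arora et al. 2012). The hardness proofs start from Dinur et al. (2005), and copy vertices across layers as in reductions to partite hypergraphs (Guruswami et al. 2015).

## 3. Vaccine allocation with mixing: definition and formulation

### 3.1. Model formulation

There are $n$ segments with populations $N_i$, and time steps ("days") $t=1,\dots,T$. Epoch $s=1,\dots,S$ starts on day $\tau_s$ with a budget of $B_s>0$ doses. A *plan* is any $x\in\mathbb R_+^{n\times S}$. The feasible plans are

$$\mathcal X=\Big\{x\ge0:\ \sum_{i=1}^n x_{is}\le B_s,\ \forall s\Big\}.$$

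Doses go to unvaccinated people regardless of infection history. Each recipient becomes immune with probability $\eta\in(0,1)$. The cumulative doses per person, the coverage and the unprotected fraction are

$$\bar x_i(t)=\frac1{N_i}\sum_{s:\tau_s\le t}x_{is},\qquad v_i(t)=\min\{1,\bar x_i(t)\},\qquad \sigma_i(t)=1-\eta v_i(t).$$

The epidemic follows the multi-group model of Kermack and McKendrick (1927), in the discrete-time form of Diekmann et al. (2021). The force of infection $\lambda_i(t)$ and the newly infected fraction $J_i(t)$ satisfy

$$\lambda_i(t)=\lambda_i^0(t)+\sum_{j=1}^n\sum_{u<t}A_{ij}(t-u)J_j(u),\tag{1}$$

$$J_i(t)=\varphi_i\,\sigma_i(t)\big(e^{-\Lambda_i(t-1)}-e^{-\Lambda_i(t)}\big).\tag{2}$$

Here $\Lambda_i(t)$, $\Lambda_i^0(t)$ and $C_i(t)$ denote the sums of $\lambda_i$, $\lambda^0_i$ and $J_i$ up to day $t$. The initially susceptible fraction is $\varphi_i\in[0,1]$. The term $\lambda_i^0\ge0$ accounts for initial and imported cases. The kernel $A_{ij}(d)\ge0$ measures transmission from segment $j$ to segment $i$, $d$ days after infection. Given weights $c_i\ge0$, such as population times fatality rate, the *burden* is $\sum_ic_iC_i(T)$.

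A *scenario* $\omega$ specifies $(\varphi,\lambda^0,A,c)$, and $F^\omega(x)$ denotes its burden. Given finitely many scenarios and a finite list $\mathcal Q$ of probability vectors on them, the problem is

$$(\mathcal P)\qquad F^*=\min_{x\in\mathcal X}F(x),\qquad\text{where } F(x)=\max_{p\in\mathcal Q}\sum_\omega p_\omega F^\omega(x).$$

This covers the single-scenario, expected-value and worst-case objectives. An *$(\alpha,\beta)$-solution* is a plan $x\in\alpha\mathcal X$ with $F(x)\le\beta F^*$. We call $\alpha$ the *overhead*. It applies to each epoch separately, so doses cannot be borrowed from the future. For running times, all data are rational and are listed day by day.

### 3.2. Lineages and seeding

Fix a scenario and a plan with positive burden. A *node* is a pair $z=(i,t)$. The *lineage* is a random sequence of nodes $z_1,\dots,z_M$ that runs backward in time. Its first node is drawn with probability proportional to $c_iJ_i(t)$. From $z=(i,t)$, it moves to $z'=(j,u)$ with $u<t$, or stops, with respective probabilities

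$$\pi(z,z')=\frac{A_{ij}(t-u)J_j(u)}{\lambda_i(t)},\qquad \pi_0(z)=\frac{\lambda_i^0(t)}{\lambda_i(t)}.$$

These sum to one by (1). The guarantees involve two parameters.

*Generations.* Let $g$ be a known upper bound on $\mathbb E[M]$ over all plans and scenarios. Since $M\le T$, the choice $g=T$ is always valid.

*Seeding.* For $\delta\in[0,1]$, an instance is *$\delta$-seeded* if every scenario satisfies

$$\lambda_i^0(t)\ge\delta\sum_jA_{ij}(t),\qquad\forall i,t.\tag{3}$$

This holds when a fraction $\delta$ of each segment is newly infected on day 0. Every instance is $0$-seeded.

**Discussion.** The model includes discretized SIR and SEIR systems with any contact matrix. Appendix A passes to continuous time. The model excludes reinfection and time-varying contact rates. The DELPHI-V model used by Jacquillat et al. (2023) has time-varying rates and directs doses to susceptible people, so it is not a special case.

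## 4. The method: lineage cuts for vaccine allocation

Throughout this section, the instance is $\delta$-seeded and $\varepsilon\in(0,1)$. Define

$$\kappa=\frac1\eta\ln\frac1{1-\eta},\qquad H=\min\Big\{g,\ \ln\frac2{\varepsilon\delta}\Big\},\qquad \Gamma=\kappa\big(2+\ln(1+H)\big),$$

with $H=g$ if $\delta=0$. All proofs are in Appendix B.

### 4.1. A pathwise lower bound

In this subsection, we fix one scenario and write $F$ for its burden. Daily incidence is not monotone in past exposure, because early infections deplete susceptibles. Cumulative incidence is monotone.

**Proposition 1.** *Fix a plan $x$ and any $\lambda^-\ge0$. Obtain $J^-$ from $\Lambda^-$ by (2), and let $C^-$ be its cumulative sum. If*

$$\Lambda_i^-(t)\le\Lambda_i^0(t)+\sum_j\sum_{d=1}^{t-1}A_{ij}(d)\,C_j^-(t-d),\qquad\forall i,t,\tag{4}$$

*then $C_i^-(t)\le C_i(t)$ for all $i,t$. In particular, the burden is non-increasing in the coverages $v_i(t)$.*

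Now fix a reference plan $\hat x$, and mark its quantities with hats. To bound the burden of another plan $x$, we discard any exposure under $x$ that exceeds the exposure under $\hat x$. The resulting epidemic has no more depletion than the reference epidemic, so the two can be compared along a lineage.

**Proposition 2.** *Let $F(\hat x)>0$ and $\theta\in[0,1)$, and let $z_1,\dots,z_M$ be the lineage under $\hat x$. For any plan $x$, put $\rho_m=\sigma(z_m)/\hat\sigma(z_m)$ and*

$$R_M=1-\theta,\qquad R_m=\min\{1,\ \rho_{m+1}R_{m+1}+\theta\delta\}\quad\text{for }m<M.$$

*Then $F(x)\ge F(\hat x)\,\mathbb E[\rho_1R_1]$.*

The cap at one handles depletion. The floor $\theta\delta$ comes from the initial cases, which restart any chain that vaccination has nearly extinguished.

### 4.2. A globally valid cut

If $H<g$, set $\theta=\varepsilon/2$ and $D=H$. Otherwise, set $\theta=0$ and $D=\infty$. In both cases, $\theta\delta=e^{-D}$. Define the *credit* of a node, the accumulated credit along the lineage, and a discount function:

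$$a(z)=\eta\,\frac{\lfloor T\hat v(z)\rfloor}{T}\,\mathbf 1\{\hat v(z)<1\},\qquad b_m=\sum_{l\le m}a(z_l),\qquad W(b)=\frac{\kappa\eta\,\mathbf 1\{b\le2D+1\}}{1+\min\{b,D\}}.$$

For one scenario, define $w\in\mathbb R_+^{n\times S}$ through the linear form

$$w\cdot x=\mathbb E\sum_{m=1}^MW(b_m)\,\mathbf 1\{\hat v(z_m)<1\}\,\bar x(z_m).\tag{5}$$

With several scenarios, let $p\in\mathcal Q$ attain $F(\hat x)$. Average the vectors (5) with weights $p_\omega F^\omega(\hat x)/F(\hat x)$.

**Proposition 3.** *For every plan $\hat x$ with $F(\hat x)>0$, we have $w\cdot\hat x\le\Gamma$, and*

$$F(x)\ge\big(1-\tfrac\varepsilon2\big)F(\hat x)\,(1-w\cdot x)\qquad\text{for every plan }x.\tag{6}$$

The cut is valid everywhere. In particular, it gives a lower bound for Problem $(\mathcal P)$ with its original supply:

$$F^*\ge\big(1-\tfrac\varepsilon2\big)F(\hat x)\Big(1-\sum_sB_s\max_iw_{is}\Big).$$

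It also gives the main structural result.

**Theorem 1.** *For every random plan $\xi$ with finite mean and every $\alpha\ge2\Gamma/\varepsilon$,*

$$F\big(\alpha\,\mathbb E[\xi]\big)\le\frac{\mathbb E[F(\xi)]}{1-\varepsilon}.$$

### 4.3. Summary of the algorithm

The algorithm maintains shares $q_{is}$ of each epoch's budget. It mixes them with uniform shares, which bounds the coefficients of each cut.

**Algorithm 1.** The input is an instance, an accuracy $\varepsilon$, and a rational $\alpha\ge8\Gamma/\varepsilon$.

- **Initialization.** Set $q_{is}=1/n$. Repeat Steps 1–3 exactly $\lfloor3nS\ln n\rfloor+1$ times.
- **Step 1.** Simulate the plan $\hat x_{is}=\alpha B_s\big(\frac{q_{is}}2+\frac1{2n}\big)$. If $F(\hat x)=0$, return $\hat x$.
- **Step 2.** Compute the vector $w$ at $\hat x$ by a backward pass.
- **Step 3.** Multiply each $q_{is}$ by $1+4B_sw_{is}/(\varepsilon n)$. Rescale so that $\sum_iq_{is}=1$ for each $s$.
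- **Output.** Return the simulated plan with the smallest value of $F$.

**Theorem 2.** *Algorithm 1 returns an $\big(\alpha,\frac1{1-\varepsilon}\big)$-solution to Problem $(\mathcal P)$. It can be implemented in deterministic polynomial time.*

For fixed $\eta$ and $\varepsilon$, the required overhead is $O(\log(2+H))$. If doses come in pallets, each shipment can be rounded up. This adds at most $n$ pallets per epoch and, by Proposition 1, does not increase the burden.

## 5. Lower bounds

**Theorem 3.** *Fix a rational efficacy $\eta\in(0,1)$. The following hold for instances with a single epoch. In (a) and (b), $\delta>0$ is any sufficiently small rational, and $\alpha_\delta=\frac1{40}\ln\ln(1/\delta)$.*

*(a) Some $\delta$-seeded single-scenario instance has a random plan $\xi$ with $F(\alpha_\delta\mathbb E[\xi])>\ln(1/\delta)\,\mathbb E[F(\xi)]$.*

*(b) For $\delta$-seeded instances with the worst-case objective, computing an $(\alpha_\delta,\ln(1/\delta))$-solution is NP-hard.*

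*(c) For single-scenario instances with acyclic contact networks, computing an $(\alpha,n)$-solution is NP-hard for every constant $\alpha\ge1$. Moreover, let $g$ be the number of segments on a longest path. For some $c>0$, no polynomial-time algorithm computes a $(c\ln g,n)$-solution on the instances with $c\ln g\ge1$, unless NP has quasi-polynomial algorithms.*

For fixed $\eta$ and $\varepsilon$, Theorems 2 and 3(b) show that the overhead needed to solve the worst-case problem in polynomial time is $\Theta(\log\log(1/\delta))$, unless P = NP.

The construction explains the logarithm. An infection must cross $L$ corridors whose lengths halve at each step. Fully vaccinating any one corridor stops it. Vaccinating a quarter of every corridor does not, because the epidemic regrows between corridors. A chain of $g$ generations has room for about $\log g$ such corridors. The hard instances use directed contacts, fixed delays and very large contact rates.

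## 6. Conclusion

In the model of Section 3, the burden is approximately convex under arbitrary mixing, and the error can be paid for in supply. The overhead is logarithmic in the number of generations and doubly logarithmic in the inverse initial prevalence. The same cuts handle finitely many scenarios at no further cost in supply.

Several questions remain. For one scenario, our computational lower bound is tight in $g$, but we have not shown it to be tight in $\delta$. We have not determined the best dependence on $\eta$ or $\varepsilon$. Reciprocal contacts with bounded reproduction numbers may permit a smaller overhead. Finally, reinfection and rising contact rates fall outside Proposition 1 and call for other arguments.

## References

Almeida L, Ducasse R, Paparelli E (2026) Optimizing vaccine allocation in an age-structured SIR model. arXiv:2605.18256.

Anshelevich E, Chakrabarty D, Hate A, Swamy C (2012) Approximability of the firefighter problem. *Algorithmica* 62:520–536.

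Arora S, Hazan E, Kale S (2012) The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8:121–164.

Babay A, Dinitz M, Srinivasan A, Tsepenekas L, Vullikanti A (2022) Controlling epidemic spread using probabilistic diffusion models on networks. arXiv:2202.08296.

Bertsimas D, Digalakis V, Jacquillat A, Li ML, Previero A (2022) Where to locate COVID-19 mass vaccination facilities? *Naval Research Logistics* 69(2):179–200.

Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 106–115.

Diekmann O, Othmer HG, Planqué R, Bootsma MCJ (2021) The discrete-time Kermack–McKendrick model: a versatile and computationally attractive framework for modeling epidemics. *PNAS* 118(39).

Dinur I, Guruswami V, Khot S, Regev O (2005) A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Computing* 34(5):1129–1146.

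Duijzer LE, van Jaarsveld WL, Wallinga J, Dekker R (2018) Dose-optimal vaccine allocation over multiple populations. *Production and Operations Management* 27(1):143–159.

Guruswami V, Sachdeva S, Saket R (2015) Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. *SIAM J. Discrete Mathematics* 29(1):36–58.

Hayrapetyan A, Kempe D, Pál M, Svitkina Z (2005) Unbalanced graph cuts. *Proc. ESA*, 191–202.

Jacquillat A, Li ML, Ramé M, Wang K (2023) Branch-and-price for prescriptive contagion analytics. arXiv:2310.14559.

Keithley J, Choudhuri A, Adhikari B, Pemmaraju SV (2025) Analyzing greedy vaccine allocation algorithms for metapopulation disease models. *PLoS Computational Biology* 21(7):e1012539.

Kermack WO, McKendrick AG (1927) A contribution to the mathematical theory of epidemics. *Proc. Royal Society A* 115:700–721.

Kingman JFC (1961) A convexity property of positive matrices. *Quarterly J. Mathematics* 12:283–284.

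Lemaitre JC, et al. (2022) Optimal control of the spatial allocation of COVID-19 vaccines: Italy as a case study. *PLoS Computational Biology* 18(7):e1010237.

Lindley DV (1952) The theory of queues with a single server. *Proc. Cambridge Philosophical Society* 48:277–289.

Moschen LM, Aronna MS (2025) Bang-bang optimal control of vaccination in metapopulation epidemics with linear cost structures. arXiv:2503.15154.

Preciado VM, Zargham M, Enyioha C, Jadbabaie A, Pappas GJ (2014) Optimal resource allocation for network protection against spreading processes. *IEEE Trans. Control of Network Systems* 1(1):99–108.

Wallinga J, Teunis P (2004) Different epidemic curves for severe acute respiratory syndrome reveal similar impacts of control measures. *American J. Epidemiology* 160(6):509–516.

## Appendix A. Details on continuous-time models

In continuous time, (1)–(2) become

$$\Lambda_i(t)=\Lambda_i^0(t)+\sum_j\int_0^tA_{ij}(u)\,C_j(t-u)\,du,\qquad C_i(t)=\varphi_i\int_0^t\sigma_i\,d\big(1-e^{-\Lambda_i}\big).$$

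SIR and SEIR differential equations with mixing take this form. There, $A_{ij}(u)$ is the contact rate times the probability of being infectious at age of infection $u$.

Assume that $\bar A=\max_i\sum_j\sup_uA_{ij}(u)<\infty$, and that the horizon and epoch starts lie on a grid of step $h$. Integrating $A$ and $\lambda^0$ over each step gives a discrete instance, which inherits (3).

Let $e_k$ be the largest error in $\Lambda$ over the first $k$ grid points. Identity (7) below holds at grid points in both models, so the error in $C$ is also at most $e_k$. Each $C_j$ is monotone with values in $[0,1]$, so the quadrature error is at most $\bar Ah$. Hence $e_k\le\bar Ah\,(1+\sum_{u<k}e_u)$, which gives $e_k\le\bar Ah\,e^{\bar AT}$ uniformly over plans.

Suppose that $\delta>0$, and refine the grid. In the limit, Theorem 1 holds in continuous time with $H=\ln(2/(\varepsilon\delta))$. The guarantee of Theorem 2 holds up to an additive error $O(h)$, with an instance-dependent constant. The number of iterations does not depend on $h$. Our polynomial-time claim concerns the discrete model only.

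## Appendix B. Technical details

### B.1. Proof of Proposition 1

Put $P_i=1-e^{-\Lambda_i}$. Summation by parts in (2) gives

$$C_i(t)=\varphi_i\Big(\sigma_i(t)P_i(t)+\sum_{u<t}\big(\sigma_i(u)-\sigma_i(u+1)\big)P_i(u)\Big).\tag{7}$$

The coefficients are non-negative because $\sigma_i$ is non-increasing. The same identity links $C^-$ to $\Lambda^-$.

Summing (1) shows that $(\Lambda,C)$ satisfies (4) with equality. Suppose that $\Lambda^-\le\Lambda$ before day $t$. Then $C^-\le C$ before day $t$ by (7), so $\Lambda^-(t)\le\Lambda(t)$ by (4). Induction on $t$ proves the first claim.

If a plan $x'$ has coverages at least those of $x$, let $\lambda^-$ be its force of infection. Then $J^-\ge J'$, so (4) holds and $C'\le C^-\le C$. ∎

### B.2. Proof of Proposition 2

Write $\rho(z)=\sigma(z)/\hat\sigma(z)$, and let $\pi$ and $\pi_0$ refer to $\hat x$. Set $r(z)=0$ if $\hat\lambda(z)=0$. At all other nodes, define, forward in time,

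$$r(z)=\min\Big\{1,\ (1-\theta)\pi_0(z)+\sum_{z'}\pi(z,z')\big(\rho(z')r(z')+\theta\delta\big)\Big\}.$$

We apply Proposition 1 to the plan $x$ with $\lambda^-=r\hat\lambda$. Since $r\le1$, we have $\Lambda^-\le\hat\Lambda$. By concavity, $1-e^{-r\hat\lambda}\ge r(1-e^{-\hat\lambda})$. Therefore, at $z=(i,t)$,

$$J^-(z)=\varphi_i\,\sigma(z)\,e^{-\Lambda_i^-(t-1)}\big(1-e^{-\lambda^-(z)}\big)\ge\rho(z)\,r(z)\,\hat J(z).\tag{8}$$

Multiplying the definition of $r$ by $\hat\lambda$ and using (8) gives

$$\lambda_i^-(t)\le(1-\theta)\lambda_i^0(t)+\sum_j\sum_{u<t}A_{ij}(t-u)\big(J_j^-(u)+\theta\delta\hat J_j(u)\big).$$

Sum this inequality up to day $t$. By $\hat C_j\le1$ and (3), the terms in $\hat J$ contribute

$$\theta\delta\sum_j\sum_{d<t}A_{ij}(d)\,\hat C_j(t-d)\le\theta\Lambda_i^0(t).$$

Thus (4) holds. Proposition 1 and (8) yield $F(x)\ge F(\hat x)\,\mathbb E[\rho(z_1)r(z_1)]$.

Let $R(z)$ be the value of $R_1$ for a lineage started at $z$. It remains to show that $\mathbb E[R(z)]\le r(z)$, which we do by induction on the day of $z$. By the Markov property,

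$$\mathbb E[R(z)]=(1-\theta)\pi_0(z)+\sum_{z'}\pi(z,z')\,\mathbb E\min\{1,\ \rho(z')R(z')+\theta\delta\}.$$

This is at most one. By the induction hypothesis, it is also at most the second term in the minimum that defines $r(z)$. ∎

### B.3. Proof of Proposition 3

We first treat one scenario. Put $y_m=v(z_m)\mathbf 1\{\hat v(z_m)<1\}$ and $Y_k=\sum_{m\le k}y_m$.

*Step 1: one node.* We claim that

$$\rho_m\ge\exp\big(a(z_m)-\kappa\eta y_m\big).\tag{9}$$

If $\hat v(z_m)=1$, then $\rho_m\ge1$ and the exponent is zero. Otherwise, $1/\hat\sigma(z_m)\ge e^{\eta\hat v(z_m)}\ge e^{a(z_m)}$. Also, $\sigma(z_m)=1-\eta y_m\ge(1-\eta)^{y_m}=e^{-\kappa\eta y_m}$, because $y_m\in[0,1]$.

*Step 2: one lineage.* Let $K$ be the first index with $b_K\ge2D$, or $K=M$ if there is none. Credits are at most one, so $b_K\le2D+1$. Repeated use of $R_m\ge\min\{1,\rho_{m+1}R_{m+1}\}$ gives

$$\rho_1R_1\ge\min\Big\{\min_{1\le k\le K}\prod_{m\le k}\rho_m,\ \ R_K\prod_{m\le K}\rho_m\Big\}.$$

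If $K=M$, then $R_K=1-\theta$. If $K<M$, then $R_K\ge\theta\delta=e^{-D}$ and $b_K-D\ge D$. In either case, (9) gives

$$\rho_1R_1\ge(1-\theta)\min_{1\le k\le K}\exp\big(\min\{b_k,D\}-\kappa\eta Y_k\big).$$

*Step 3: linearization.* For $b,y\ge0$, we have $e^{b-y}\ge1-y/(1+b)$. This is clear if the right side is negative. Otherwise, it follows from $e^{b-y}\ge1+b-y=(1+b)(1-y/(1+b))$. The $k$th exponential above is therefore at least $1-W(b_k)Y_k$.

The function $W$ is non-negative and non-increasing, so $W(b_k)Y_k\le\sum_{m\le M}W(b_m)y_m$. Hence

$$\rho_1R_1\ge(1-\theta)\Big(1-\sum_{m\le M}W(b_m)y_m\Big).$$

Since $v\le\bar x$, Proposition 2 gives $F(x)\ge(1-\theta)F(\hat x)(1-w\cdot x)$. Together with $F(x)\ge0$ and $\theta\le\varepsilon/2$, this proves (6).

*Step 4: the value at $\hat x$.* Where $\hat v(z)<1$, the doses per person under $\hat x$ equal $\hat v(z)\le a(z)/\eta+1/T$. Using $M\le T$, $W\le\kappa$ and $b_0=0$,

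$$w\cdot\hat x\le\kappa+\frac1\eta\,\mathbb E\sum_{m\le M}W(b_m)(b_m-b_{m-1})\le\kappa+\frac1\eta\,\mathbb E\int_0^{b_M}W(b)\,db.$$

If $D<\infty$, the integral is at most $\int_0^{2D+1}W=\kappa\eta\,(1+\ln(1+D))$. If $D=\infty$, it equals $\kappa\eta\ln(1+b_M)$. Its mean is then at most $\kappa\eta\ln(1+g)$, by concavity and $b_M\le M$. In both cases, $w\cdot\hat x\le\Gamma$.

*Step 5: several scenarios.* Let $p$ attain $F(\hat x)$. Apply (6) to each term of $F(x)\ge\sum_\omega p_\omega F^\omega(x)$, dropping scenarios with $F^\omega(\hat x)=0$. This gives (6) for the averaged vector. Averaging preserves $w\cdot\hat x\le\Gamma$. ∎

### B.4. Proof of Theorem 1

Take $\hat x=\alpha\,\mathbb E[\xi]$. We may assume that $F(\hat x)>0$. Then $\mathbb E[w\cdot\xi]\le\Gamma/\alpha\le\varepsilon/2$. Taking expectations in (6) gives

$$\mathbb E[F(\xi)]\ge(1-\varepsilon/2)^2F(\hat x)\ge(1-\varepsilon)F(\hat x).\qquad∎$$

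### B.5. Proof of Theorem 2

*Correctness.* Every simulated plan lies in $\alpha\mathcal X$. Let $x^*$ be optimal. If $w\cdot x^*\le\varepsilon/2$ at some iteration, then (6) gives $F^*\ge(1-\varepsilon/2)^2F(\hat x)$, and we are done. Suppose instead that $w\cdot x^*>\varepsilon/2$ at every iteration.

Choose $q^*_{is}\ge x^*_{is}/B_s$ with $\sum_iq^*_{is}=1$, and put $\gamma_{is}=8B_sw_{is}/\varepsilon$. Then $\sum_{i,s}\gamma_{is}q^*_{is}>4$. Since $w\cdot\hat x\le\Gamma\le\alpha\varepsilon/8$,

$$\sum_{i,s}\gamma_{is}\Big(\frac{q_{is}}2+\frac1{2n}\Big)\le1.$$

It follows that $\gamma_{is}\le2n$ and $\sum_{i,s}\gamma_{is}q_{is}\le2$.

The potential $\sum_{i,s}q^*_{is}\ln(q^*_{is}/q_{is})$ is non-negative, and it starts at no more than $S\ln n$. Step 3 multiplies $q_{is}$ by $1+\gamma_{is}/(2n)$ and rescales. Since $y\ln2\le\ln(1+y)\le y$ on $[0,1]$, the potential decreases by

$$\sum_{i,s}q^*_{is}\ln\Big(1+\frac{\gamma_{is}}{2n}\Big)-\sum_s\ln\Big(1+\sum_i\frac{q_{is}\gamma_{is}}{2n}\Big)\ge\frac{4\ln2-2}{2n}>\frac1{3n}.$$

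It would be negative after $\lfloor3nS\ln n\rfloor+1$ iterations, a contradiction.

*The backward pass.* Fix a scenario. The accumulated credit takes at most $T^2+1$ values. Let $\mu(z,b)$ be the probability that the lineage visits $z$ with accumulated credit $b$. For $z'=(j,u)$,

$$\mu(z',b)=\frac{c_j\hat J(z')}{F^\omega(\hat x)}\,\mathbf 1\{b=a(z')\}+\sum_z\mu\big(z,b-a(z')\big)\,\pi(z,z').$$

We solve this recursion in decreasing order of days. Then

$$w_{is}=\frac1{N_i}\sum_{t\ge\tau_s}\mathbf 1\{\hat v_i(t)<1\}\sum_b\mu\big((i,t),b\big)\,W(b).$$

Each iteration thus uses polynomially many arithmetic operations and exponentials.

*Precision.* Write $\mu(z,b)=\hat J(z)\nu(z,b)/F^\omega(\hat x)$. The recursion for $\nu$ involves division only through $(1-e^{-\lambda})/\lambda$, which extends to a Lipschitz function on $[0,\infty)$. The forward and backward recursions therefore amplify absolute errors by at most $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input size.

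By (7), $C_i(t)\ge\varphi_i(1-\eta)\min\{1,\Lambda_i(t)\}/2$. Induction on $t$ then shows that every positive burden is at least $2^{-\mathrm{poly}}$. So polynomially many bits suffice to compute $F(\hat x)$ with exponentially small relative error, and $w$ with exponentially small absolute error. We round $q$ to such a precision after each update, which keeps the credits exactly computable. The strict inequalities $2\ln2-1>1/3$ and $(1-\varepsilon/2)^2>1-\varepsilon$ absorb these errors. ∎

### B.6. Proof of Theorem 3

**The network.** Put $\zeta=1-\eta$. All doses are given on day 1 and all $\varphi_i=1$, so $C_i(t)=\sigma_i(1-e^{-\Lambda_i(t)})$. An *arc* from $i'$ to $i$ with weight $a$ and delay $d$ means that $A_{ii'}(d)=a$.

Fix an integer $L\ge1$ and a positive multiple $\ell$ of 4. For $j=1,\dots,L$, let

$$\ell_j=2^{L-j}\ell,\qquad G_j=4\zeta^{-\ell_j/4}.$$

A *corridor* in layer $j$ is a path of $\ell_j$ segments, joined by arcs of weight 1 and delay 1. A *route* selects one corridor in each layer. Given routes $e=1,\dots,m$, put

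$$Z_j=\prod_{j'\le j}(mG_{j'}),\qquad Q=\ell_1+LmZ_L^2\,\zeta^{-\ell/2},\qquad Q_j=Q^{L+1-j},\qquad a_{ej}=Q_j^{\,e-m-1},$$

with $Z_0=1$. Route $e$ has its own *relay* segments $(e,0),\dots,(e,L)$. For each layer $j$, add two arcs:

- one from relay $(e,j-1)$ to the start of the selected corridor, with weight $a_{ej}$ and delay $e$;
- one from the end of that corridor to relay $(e,j)$, with weight $G_j/a_{ej}$ and delay $m+1-e$.

These weights and delays keep apart the routes that share a corridor. Exposure from another route is either too weak or too late. Corridors that no route uses have their arcs removed.

Each relay $(e,0)$ has $\lambda^0=1$ on day 1, and there is no other external exposure. Let $t_0=1$, $t_j=t_{j-1}+m+\ell_j$ and $T=t_L$. The burden is $f=\sum_eC_{e,L}(T)$.

The network is acyclic, and its longest path has $g_0=L+1+\sum_j\ell_j$ segments. Let $\Omega\ge1$ be the largest total weight entering a segment, and put $\delta_0=\zeta^{\ell/2}(2\Omega)^{-g_0}$. Call a corridor *light* if the mean coverage of its segments is at most $1/4$, and *heavy* otherwise.

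**Lemma 1.** *The following statements hold, even after adding $\delta\sum_{i'}A_{ii'}(t)$ to every $\lambda^0_i(t)$, for any $\delta\in[0,\delta_0]$.*

*(i) If every relay has coverage at most $1/4$ and some route has only light corridors, then $f\ge1/3$.*

*(ii) If every route has a fully vaccinated corridor, then $f\le3m\,4^L\zeta^{\ell/2}$.*

*Proof of (i).* Let $e$ be such a route. We show by induction that $C_{e,j}(t_j)\ge1/3$. A relay with $\Lambda\ge1$ has $C\ge\frac34(1-\exp(-1))>\frac13$, which settles $j=0$.

In layer $j$, the first corridor segment has $\Lambda\ge a_{ej}/3$ on day $t_{j-1}+e$. Since $1-\exp(-\Lambda)\ge\Lambda/(1+\Lambda)$, each segment satisfies $1/C\le(1+1/\Lambda)/\sigma$. The product of the $\sigma$'s along a light corridor is at least $\zeta^{\ell_j/4}$. Also, $\ell_j\le Q\le1/a_{ej}$. On day $t_{j-1}+e+\ell_j-1$, the last segment therefore has

$$\frac1C\le\zeta^{-\ell_j/4}\Big(\ell_j+\frac3{a_{ej}}\Big)\le\frac{G_j}{a_{ej}}.$$

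Thus relay $(e,j)$ has $\Lambda\ge1$ on day $t_j$. Extra external exposure leaves all these inequalities valid.

*Proof of (ii).* First take $\delta=0$, and set $C(t)=0$ for $t\le0$. Let $\chi_{ej}\le1$ be the product of the $\sigma$'s along the corridor of route $e$ in layer $j$. From $C\le\sigma\Lambda$,

$$C_{e,j}(t)\le G_j\chi_{ej}\sum_{e'=1}^mQ_j^{\,e'-e}\,C_{e',j-1}\big(t-t_j+t_{j-1}-(e'-e)\big).\tag{10}$$

We claim that

$$C_{e,j}(t)\le Z_j\,Q_j^{\,t-t_j}\qquad\text{for all }e,\ j\text{ and }t\le T.\tag{11}$$

This is clear for $j=0$. Assume it for $j-1$. Then $C_{e',j-1}(u)\le Z_{j-1}Q_j^{\,u-t_{j-1}}$ for all $u\le T$. Indeed, for $u\le t_{j-1}$ this follows from $Q_j\le Q_{j-1}$, and for larger $u$ it follows from $C\le1$. Substituting into (10) proves (11).

Now take $t=t_j$ in (10). A summand with $e'<e$ is at most $1/Q$. By (11), a summand with $e'>e$ is at most $Z_{j-1}(Q_j/Q_{j-1})^{e'-e}\le Z_L/Q$. Hence

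$$C_{e,j}(t_j)\le G_j\Big(\chi_{ej}\,C_{e,j-1}(t_{j-1})+\frac{mZ_L}Q\Big).$$

Let $j^*$ be a layer in which the corridor of route $e$ is fully vaccinated. Iterate from $C_{e,j^*-1}\le1$, and use $\sum_{j\ge j^*}\ell_j\le2\ell_{j^*}$:

$$C_{e,L}(T)\le\zeta^{\ell_{j^*}}\prod_{j\ge j^*}G_j+\frac{LmZ_L^2}Q\le4^L\zeta^{\ell/2}+\zeta^{\ell/2}.$$

Finally, add the external exposure. If it changes $C$ by at most $\Delta$ at the predecessors of a segment, then it changes $C$ by at most $\Omega(\delta+\Delta)$ at that segment. By induction along the acyclic network, every change is at most $\delta(2\Omega)^{g_0}\le\zeta^{\ell/2}$. Summing over the routes proves (ii). ∎

**Part (a).** Let $k=\lfloor\frac14\ln\ln(1/\delta)\rfloor$, $L=2k$ and $m=1$. Let $\ell$ be the least positive multiple of 4 such that

$$9\cdot4^L\zeta^{\ell/2}\ln(1/\delta)<1.\tag{12}$$

Then $\ell=O(k)$, $g_0=O(2^L\ell)$ and $\ln\Omega=O(L2^L\ell)$, with constants that depend only on $\eta$. Thus $\ln(1/\delta_0)=O(16^kk^3)$. This is $o(\ln(1/\delta))$, because $16^k\le(\ln(1/\delta))^{\ln2}$. For small $\delta$ we therefore have $\delta\le\delta_0$, and Lemma 1 applies to a $\delta$-seeded instance.

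Let $\xi$ fully vaccinate one of the $L$ corridors, chosen uniformly at random. The plan $\alpha_\delta\mathbb E[\xi]$ gives every corridor coverage $\alpha_\delta/L\le1/4$, and gives the relays no doses. Lemma 1 and (12) prove (a).

**The reduction.** A vertex cover of a $k$-uniform hypergraph $(V,E)$ is a set of vertices that meets every edge. We use two results of Dinur et al. (2005):

- **(VC1)** For fixed $k\ge3$, approximating the minimum cover within any constant factor below $k-1$ is NP-hard.
- **(VC2)** For some constant $c_0>1$, a hardness factor of $\lfloor k/2\rfloor-1$ holds for growing $k$ up to $(\log|E|)^{1/c_0}$, unless NP has quasi-polynomial algorithms.

Given a hypergraph without isolated vertices, take $L=2k$. Create a corridor $(v,j)$ for each $v\in V\cup\{*\}$ and each layer $j$. For each edge and each injective assignment of its vertices to layers, create a route. It uses the assigned corridors, and $(*,j)$ in the remaining layers. There are at most $|E|L^k$ routes.

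For a guess $b\in\{1,\dots,|V|\}$ of the minimum cover size, set the budget to $B=bL\ell_1$. Each corridor $(v,j)$ with $v\in V$ has total population $\ell_1$, divided equally among its segments. Every other segment has population $4kB$.

If a cover of size $b$ exists, we can afford to vaccinate all of its corridors. Every route then has a fully vaccinated corridor.

Conversely, consider a plan with at most $\alpha B$ doses, where $\alpha\le k$. The relays have coverage at most $1/4$, and the corridors $(*,j)$ are light. Each heavy corridor uses more than $\ell_1/4$ doses, so there are at most $8\alpha kb$ of them. Let $U$ be the set of vertices with more than $k$ heavy corridors. Then $|U|\le8\alpha b$.

Suppose that some edge misses $U$. Each of its $k$ vertices has at least $k$ light corridors, so we can greedily select light corridors for them in distinct layers. This gives a route with only light corridors. We conclude:

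> If no route has only light corridors, then $U$ is a cover of size at most $8\alpha b$.

**Part (b).** Fix $\delta$, and choose $k$ and $\ell$ as in part (a). Create one scenario per route. It consists of the $\delta$-seeded network for that route alone, with $m=1$. All scenarios share the same relays. The instance has polynomial size, since $k$ and $\ell$ are constants.

For the correct guess $b$, Lemma 1(ii) and (12) show that an $(\alpha_\delta,\ln(1/\delta))$-solution has burden below $1/3$ in every scenario. By Lemma 1(i), no route has only light corridors. Trying every $b$ therefore yields a cover within a factor $8\alpha_\delta$ of the minimum. For small $\delta$, we have $8\alpha_\delta<k-1$, so (VC1) applies.

**Part (c).** Place all routes in one network, with $\delta=0$. Suppose that $k$ is constant, or that $\ln\ln|E|\le k\le(\log|E|)^{1/c_0}$. Then $m$ and $4^L$ are polynomial in $|E|$, and $n$ is at most $\ell$ times a polynomial in $|E|$. We can therefore choose $\ell=\Theta(\log|E|)$ such that

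$$9nm\,4^L\zeta^{\ell/2}<1.$$

The number of segments, the horizon and the bit lengths of all weights are polynomial in $|E|$. For the correct guess $b$, an $(\alpha,n)$-solution has burden below $1/3$. When $\alpha\le k$, it yields an $8\alpha$-approximate cover as in part (b).

For constant $\alpha$, take $k=\lceil8\alpha\rceil+2$ and apply (VC1). For growing $k$ in the range above, we have $g=g_0=O(4^k\log|E|)$, so $\ln g=O(k)$. If $c$ is small enough, then $8c\ln g<\lfloor k/2\rfloor-1$ for all large instances, and (VC2) applies. ∎
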